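# Exact Joint Probabilistic Data Association Is #P-Hard on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint probabilistic data association (JPDA) is usually approximated because its exact computation contains the permanent of a 0-1 matrix. That argument needs arbitrary validation matrices. Scalar measurements with equal gates produce only *monotone* matrices, whose ones lie between two staircases, and the complexity of their permanent has been an open problem. We prove that it is #P-complete under polynomial-time Turing reductions, and so is counting all matchings of a monotone matrix. We then consider JPDA with scalar Gaussian measurements and a common innovation variance. For every fixed detection probability $0<p_d<1$ and false alarm rate $\lambda_f>0$, and with any fixed gate or none, computing the association probabilities to a requested number of bits is #P-hard in the worst case. For Laplace innovations, ungated JPDA takes polynomially many arithmetic operations, while gated JPDA is #P-hard.

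## I. INTRODUCTION

A multiple-target tracker receives unlabeled observations and must decide which target produced each one. Joint probabilistic data association (JPDA) [1] does this by averaging. It computes the posterior probability $\beta_{jk}$ that observation $j$ came from target $k$ and updates each track with these weights.

The weights are sums over matchings between targets and observations. Collins and Uhlmann [2] related them to the permanent of a 0-1 matrix, which is #P-complete [3], and this has been the standard reason to approximate them. In [4], Oh and Sastry adapt the Markov chain analysis of Jerrum and Sinclair [5]. With the model parameters fixed, they estimate $\beta_{jk}$ within $\epsilon$ in time polynomial in the problem size and $1/\epsilon$. Belief propagation is used for the same purpose in [6]. Randomized approximation schemes for general nonnegative permanents are given in [7], [8].

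The argument from the permanent ignores the sensor. A target is matched only to observations in a gate around its predicted position, so geometry restricts the matrices that can occur. Exact algorithms exploit such structure with considerable success [9]. In the plane one expects hardness to survive, since counting matchings in planar graphs is hard [10]. For a scalar measurement, such as range or position along a road, the restriction is much stronger. With equal gates, each row of the validation matrix is an interval, and both endpoints move to the right from one row to the next.

Such matrices are called *monotone*. Their graphs are the bipartite permutation graphs, and their permanents count rook placements on skew Ferrers boards. Diaconis, Graham and Holmes [11] studied them in connection with permutation tests for truncated data. In [12], the switch chain on their perfect matchings is shown to mix rapidly. In [13], exact counting is shown to be polynomial for the smaller class of chain graphs and #P-complete for the larger class of chordal bipartite graphs. These papers leave exact counting unresolved for the monotone, biconvex and convex graphs in between, and we know of no later resolution.

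We prove that the permanent is #P-complete for monotone matrices, and hence for all three classes. The same holds for the number of all matchings, which is the number of feasible joint events in JPDA. We deduce that exact JPDA on the line is #P-hard with its actual Gaussian weights, for every fixed gate, $0<p_d<1$ and $\lambda_f>0$. A separate reduction covers the ungated Gaussian model. These are worst-case results, and all reductions are polynomial-time Turing reductions.

The main proof works modulo a prime $p$, where $p-1$ copies of an observation act as minus one observation. The resulting cancellations let the overlapping gates carry a queue of bits on which a circuit can be run. Padding a counting problem modulo many primes is a method of Brightwell and Winkler [14]. Dittmer and Pak [15] combined it with circuits to treat linear extensions of two-dimensional posets. The circuit elements that arise below are the symmetrizers and antisymmetric pairings familiar from spin networks [16].

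Section II describes JPDA on the line and Section III gives two facts about monotone graphs. The construction is presented in Section IV and the theorems in Section V. Section VI checks the construction on a small example. The proofs of the theorems are in the Appendix.

## II. JOINT PROBABILISTIC DATA ASSOCIATION ON THE LINE

Consider one scan with predicted observations $\hat y^1,\dots,\hat y^K\in\mathbb R$ and observations $y^1,\dots,y^N\in\mathbb R$. All targets have the same innovation density $g$ and detection probability $p_d\in(0,1)$. False alarms are Poisson with rate $\lambda_f>0$ on a region containing the observations.

In *gated* JPDA, we choose the unit of length so that observation $j$ is validated for target $k$ when $|y^j-\hat y^k|<1$. In *ungated* JPDA, every pair is validated. The validated pairs form a bipartite graph, and a feasible joint event $\omega$ is a matching in it. As in [4], the posterior is

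$$
P(\omega)=\frac1Z\prod_{(j,k)\in\omega}w_{jk},\qquad
w_{jk}=\frac{p_d\,g(y^j-\hat y^k)}{\lambda_f(1-p_d)}, \tag{1}
$$

where $Z$ is the sum of the products over all matchings. The association probabilities are $\beta_{jk}=\sum_{\omega\ni(j,k)}P(\omega)$.

We call $g$ *admissible* if it is even, Lipschitz on $[-1,1]$, and $g(1)>0$. Centered Gaussian and Laplace densities of every variance are admissible, so our choice of unit does not restrict the gate size.

The parameters $g,p_d,\lambda_f$ are fixed, and the input positions are rational. Since the answers need not be rational, *computing* a quantity means returning it within $2^{-r}$, where $r$ is given in unary. A polynomial-time algorithm thus achieves error $\epsilon$ in time polynomial in the input size and $\log\epsilon^{-1}$.

## III. MONOTONE GRAPHS

Read the line from left to right. Write $\mathsf L$ at the left end of a gate, $\mathsf R$ at the right end, and $\mathsf y$ at an observation. Equal gates close in the order in which they open.

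Accordingly, a *word* is a string over $\{\mathsf L,\mathsf R,\mathsf y\}$ with equally many $\mathsf L$'s and $\mathsf R$'s, in which the $i$-th $\mathsf L$ precedes the $i$-th $\mathsf R$. These two letters are the *endpoints* of row $i$, and the row is *open* between them. Each $\mathsf y$ is a column, adjacent to the rows open at that point. A bipartite graph is *monotone* if it arises from a word.

We write $\operatorname{per}G$ for the number of perfect matchings of $G$, and

$$
Z_G(z)=\sum_{\omega}z^{|\omega|}
$$

for the sum over all its matchings.

Every gated validation graph is monotone. Conversely, every monotone graph can be realized with all validated observations close to the edge of the gate.

*Lemma 1:* Given a word and $\eta=2^{-r}\le1/4$, one can find in polynomial time rational positions for the vertices of its graph such that:

1. rows lie in $2\mathbb Z+[0,\eta)$ and columns lie in $2\mathbb Z+1+[0,\eta)$;
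2. no two vertices are at distance $0$ or $1$;
3. a row and a column are adjacent if and only if their distance is less than $1$.

In particular, every edge has length in $(1-\eta,1)$.

*Proof:* Start at the point $1$. If the $j$-th letter is $\mathsf L$ or $\mathsf y$, put it $\eta2^{-j}$ to the right of the previous position. When an $\mathsf L$ is placed, reserve the point $2$ to its right for the corresponding $\mathsf R$.

After $j$ letters, all placed and reserved points are multiples of $\eta2^{-j}$ and lie in $2\mathbb Z+1+[0,\eta(1-2^{-j})]$. A step of $\eta2^{-j-1}$ therefore cannot reach the next reserved point. Reserved points are created and used in increasing order, so the positions of the letters strictly increase. Put each column at its letter and each row midway between its endpoints. The three properties follow. ∎

A *marking* of a word selects one endpoint of each row. The *height* at a point of the word is the number of $\mathsf y$'s to its left minus the number of marked letters to its left.

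*Lemma 2:* If the graph $G$ of a word has equally many rows and columns, then

$$
\operatorname{per}G=\sum_{\text{markings}}(-1)^{\#\text{marked }\mathsf L}\prod_{\text{marked letters}}(\text{height just before the letter}). \tag{2}
$$

A marking with a negative height contributes zero.

*Proof:* Each row of the adjacency matrix is the indicator of the columns before its $\mathsf R$ minus the indicator of the columns before its $\mathsf L$. Expand the permanent by linearity in each row. Every term is the permanent of a matrix whose rows are initial segments.

Such a permanent is a product, as is classical [17]. If the rows are matched in the order of their marked letters, the number of choices for each is the current height. The height can become negative only after a marked letter at height zero, in which case both the permanent and the product vanish. ∎

## IV. QUEUE PROGRAMS

A *program of order $n$* is a word without $\mathsf y$'s, divided as

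$$
\Pi=\mathsf L^{2n}\,B_1B_2\cdots B_J .
$$

Each *block* $B_l$ consists of two halves $B_l'$ and $B_l''$ of the same length $m_l\ge1$. We require that no row has both endpoints in one block, and that at most $2n$ rows are open at the end of each block.

Given a marking, let $a_l$ and $b_l$ count the marked letters in $B_l'$ and $B_l''$. Let $c_l$ count the marked $\mathsf L$'s in $B_l$. The marking is *balanced* if $a_l+b_l=m_l$ for every $l$ and, of the first $2n$ letters, exactly the last $n$ are marked. Define

$$
\operatorname{val}\Pi=\sum_{\text{balanced markings}}\ \prod_{l=1}^J(-1)^{a_l+c_l}\,a_l!\,b_l!. \tag{3}
$$

To read (3) as a circuit, give each row the bit $1$ if its $\mathsf R$ is marked and $0$ otherwise. The bits of the open rows form a queue, initially $1^n0^n$. A block removes a string $x$ from the front and appends a string $x'$ at the back. Its factor in (3), taken as zero when $a_l+b_l\ne m_l$, depends only on $x$ and $x'$. Thus each block is a linear map on formal sums of bit strings, and $\operatorname{val}\Pi$ is the result of applying these maps in order to $1^n0^n$.

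We use three kinds of block. A bar separates the halves, and $|x|$ is the number of ones in $x$.

**(i) $S_m=\mathsf R^m\,|\,\mathsf L^m$.** Here $a=|x|$ and $b=c=m-|x'|$. The factor is

$$
(-1)^m\,|x|!\,(m-|x|)!\quad\text{if }|x'|=|x|, \tag{4}
$$

and zero otherwise. In particular, $S_1$ moves the front bit to the back with factor $-1$.

**(ii) $X=\mathsf{RL}\,|\,\mathsf{RL}$.** Here $a=x_1+1-x_1'$, $b=x_2+1-x_2'$ and $c=2-|x'|$, so balance again means $|x'|=|x|$. The factor is $-1$ for $00\to00$ and $11\to11$. It is $1$ for $01\to01$ and $10\to10$, and $-2$ for $01\to10$ and $10\to01$. Hence

$$
X=I-2\Sigma, \tag{5}
$$

where $\Sigma$ exchanges the two bits.

**(iii) $T=\mathsf R\,|\,\mathsf R$.** This block removes two bits. Its factor is $(-1)^{x_1}$ if they differ and zero otherwise.

Algorithm 1 turns a program and a prime $p$ into a monotone graph. The rows of the program are called *ordinary*. For each block, the algorithm adds a *bundle* of $p$ identical rows.

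---

**Algorithm 1** Construction of $G(\Pi,p)$

1. Write segment $0$: $\ \mathsf L^n\,\mathsf y^n\,\mathsf L^n$.
2. For $l=1,\dots,J$, write segment $l$:
$$\mathsf y^{p-1}\;B_l'\;\mathsf y^{m_l+1}\;\mathsf R^{p}\;B_l''.$$
The displayed run $\mathsf R^p$ closes bundle $l$.
3. Let $i_l$ be the number of ordinary rows closed before bundle $l$. Open bundle $l$ by inserting $\mathsf L^p$ directly after the $\mathsf L$ of ordinary row $i_l$, in the same segment. If $i_l=0$, insert it at the start of segment $0$. Order bundles inserted at the same place by $l$.
4. Return the graph of the resulting word.

---

Step 3 makes the rows open in the order in which they close, so every endpoint keeps its intended partner. Ordinary row $i_l$ closes no later than block $l$ and so opens before that block. Therefore **bundle $l$ opens before segment $l$ begins**. The graph has $n+\sum_lm_l+pJ$ rows and equally many columns.

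## V. ANALYSIS

The first theorem says that, modulo $p$, only balanced markings survive in (2).

*Theorem 1:* Let $\Pi$ be a program of order $n$ with $J$ blocks, and let $p>2n+\max_lm_l$ be prime. Then $(p!)^J$ divides $\operatorname{per}G(\Pi,p)$, and

$$
\frac{\operatorname{per}G(\Pi,p)}{(p!)^J}\equiv(-1)^n\,n!\,\operatorname{val}\Pi\pmod p .
$$

For suitable primes, a power of $X$ exchanges two bits. Programs can then count the perfect matchings of any bipartite graph, which gives our main result.

*Theorem 2:* Counting the perfect matchings of a monotone graph is #P-complete.

JPDA also allows missed detections and false alarms, so we need the sum over all matchings at a fixed weight.

*Theorem 3:* For every fixed real $z>0$, computing $Z_G(z)$ for monotone $G$ is #P-hard. In particular, counting the feasible joint events of gated JPDA on the line is #P-complete.

*Remark 1:* Among classes closed under vertex deletion, the monotone graphs are a minimal hard class, unless $\mathrm{FP}=\#\mathrm P$. Every proper subclass of this kind has bounded clique-width [18], and the coefficients of $Z_G$ can be computed in polynomial time on any class of bounded clique-width [19].

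*Theorem 4:* Fix $p_d\in(0,1)$ and $\lambda_f>0$. Computing the association probabilities $\{\beta_{jk}\}$ on the line is #P-hard in each of the following cases:

1. gated JPDA with any fixed admissible density $g$;
2. ungated JPDA with a centered Gaussian density $g$, whose standard deviation is taken as the unit of length.

*Remark 2:* For gated Gaussian JPDA with fixed parameters, the algorithm of [4] runs in time polynomial in $K$, $N$ and $1/\epsilon$. By Theorem 4, no randomized algorithm can replace $1/\epsilon$ by $\log\epsilon^{-1}$ unless all of #P has randomized polynomial-time algorithms. The Gaussian results extend to every measurement dimension by placing all points on one line.

*Remark 3:* The hard gated instances must be crowded. If each observation lies in at most $D$ gates, a left-to-right sweep computes $Z$ with $2^D$ states by recording which open rows are already matched.

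Gating is meant to reduce computation, but it can also destroy structure that makes the exact problem easy. The next statement uses a standard sweep, of the kind used to count permutations by total displacement [20].

*Proposition 1:* Let $g(v)=\frac\theta2e^{-\theta|v|}$ with $\theta>0$. The association probabilities of ungated JPDA on the line can be found with polynomially many arithmetic operations and evaluations of the exponential function.

*Proof:* Write $w_{jk}=ze^{-\theta|y^j-\hat y^k|}$. Sweep the points from left to right. Keep as state the numbers $(u,v)$ of targets and observations that have been passed and await a partner to their right. Crossing a gap of length $x$ multiplies the weight by $e^{-\theta x(u+v)}$.

A target can remain unmatched, increase $u$ by one, or decrease $v$ by one with factor $zv$. Observations are treated symmetrically. Starting from $(0,0)$, the final weight of $(0,0)$ is $Z$, and there are at most $(K+1)(N+1)$ states. Finally, $\beta_{jk}=w_{jk}Z'/Z$, where $Z'$ is computed without observation $j$ and target $k$. ∎

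By Theorem 4, the same model is #P-hard with a gate of any fixed size.

## VI. A WORKED EXAMPLE

Take $n=1$ and $\Pi=\mathsf L^2XT$. The block $X$ sends the string $10$ to $(10)-2\,(01)$, and $T$ sends this to $-1-2=-3$. For $p\ge5$, Theorem 1 predicts that $\operatorname{per}G(\Pi,p)/(p!)^2\equiv3\pmod p$.

The graph has five classes $C_1,\dots,C_5$ of identical columns, of sizes $1,\ p-1,\ 3,\ p-1,\ 2$. For $i=1,\dots,4$, ordinary row $i$ is adjacent to $C_i\cup C_{i+1}$. The bundles are adjacent to $C_1\cup C_2\cup C_3$ and $C_3\cup C_4\cup C_5$. Counting directly, and ignoring the order within each bundle, gives four cases.

| Row 2 matched in | Row 3 matched in | Count |
|---|---|---|
| $C_2$ | $C_3$ | $3(p-1)^2(p+1)$ |
| $C_2$ | $C_4$ | $3p(p-1)^3$ |
| $C_3$ | $C_3$ | $6p(p+1)$ |
| $C_3$ | $C_4$ | $6p^2(p-1)$ |

The total is $3$ modulo $p$, as predicted. For $p=5$ it is $2028$.

## VII. CONCLUSIONS

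We have shown that counting perfect matchings, and counting all matchings, is #P-complete for monotone graphs. As a result, exact JPDA is #P-hard even for scalar Gaussian measurements with a common variance, at any fixed $0<p_d<1$ and $\lambda_f>0$. The hard instances are specially constructed and call for exponentially small error. Our results do not address scans drawn at random from the model.

## VIII. APPENDIX

We write $(h)_a=h(h-1)\cdots(h-a+1)$.

### A. Proof of Theorem 1

Apply Lemma 2 and discard markings with a negative height. Group the remaining markings by their ordinary marks and by the numbers $k_l$ of marked $\mathsf L$'s in the bundles.

Let $h_l$ and $h_l'$ be the heights just before the opening and closing runs of bundle $l$. Summed over the choice of its $k_l$ rows, that bundle contributes

$$
\binom p{k_l}(-1)^{k_l}(h_l)_{k_l}(h_l')_{p-k_l}
=p!\,(-1)^{k_l}\binom{h_l}{k_l}\binom{h_l'}{p-k_l}. \tag{6}
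$$

Hence $\operatorname{per}G(\Pi,p)/(p!)^J$ is a sum of integer terms, one for each group. Fix a term that is nonzero modulo $p$, and let $e_l$ be its height at the end of segment $l$. Since there are equally many rows and columns, $e_J=0$.

*Step 1 (Heights between segments are small).* Suppose that at the end of segment $l$ there are $u$ closed and $v$ open ordinary rows. Counting their endpoints gives $2u+v=2n+2\sum_{i\le l}m_i$. The number of columns so far is therefore

$$
n+\sum_{i\le l}(m_i+p)=u+\frac v2+pl .
$$

The closed rows, including the $l$ closed bundles, account for $u+pl$ marks. Thus

$$
e_l=\frac v2-\#\{\text{open rows, ordinary or not, whose }\mathsf L\text{ is marked}\}.
$$

Since $v\le2n$ and $e_l\ge0$, we have $0\le e_l\le n$. For $l<J$, bundle $l+1$ is open at this point, so also $k_{l+1}\le n$.

*Step 2 (Every $k_l$ is zero).* Suppose not, and let $l$ be the largest index with $k_l>0$. Any bundle that opens in segment $l$ has a larger index, so it has no marks there. Consequently

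$$
h_l'=p+e_{l-1}+m_l-a_l,\qquad 0\le h_l'-p\le n+m_l<p-n\le p-k_l. \tag{7}
$$

The product $(h_l')_{p-k_l}$ then contains the factor $p$, whereas $(p-k_l)!$ is prime to $p$. So $\binom{h_l'}{p-k_l}\equiv0$, contrary to the choice of the term.

Thus all $k_l=0$, and (7) holds for every $l$. Since $p\le h_l'<2p$, each bundle contributes $\binom{h_l'}p\equiv1$ after division by $p!$.

*Step 3 (Every $e_l$ is zero).* The ordinary marks in segment $l$ contribute

$$
(-1)^{c_l}\,(e_{l-1}+p-1)_{a_l}\,(e_{l-1}+m_l-a_l)_{b_l}, \tag{8}
$$

and

$$
e_l=e_{l-1}+m_l-a_l-b_l .
$$

Suppose $e_{l-1}\ge1$. If $a_l\ge e_{l-1}$, the first falling factorial in (8) contains $p$. Hence $a_l\le e_{l-1}-1$. As $b_l\le m_l$, it follows that $e_l\ge1$. A positive value therefore persists to the end of the word. Since $e_J=0$, all of $e_0,\dots,e_J$ are zero.

*Step 4 (The surviving terms).* We now have $a_l+b_l=m_l$ for every $l$. The first $n$ ordinary letters occur at height zero, so they are unmarked. Since $e_0=0$, the next $n$ are marked, and they contribute $(-1)^nn!$. The ordinary marking is therefore balanced, and (8) is congruent to

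$$
(-1)^{c_l}\,(-1)_{a_l}\,(b_l)_{b_l}=(-1)^{a_l+c_l}\,a_l!\,b_l! .
$$

Conversely, every balanced marking, taken with all $k_l=0$, has nonnegative heights and gives exactly these factors. Summing and comparing with (3) proves the theorem. ∎

### B. Proof of Theorem 2

Membership in #P is clear. We reduce from counting the perfect matchings of a bipartite graph $H$, which is #P-complete [3]. We may assume that $H$ has $\nu$ vertices on each side, no isolated vertex, and $n\ge2$ edges. Let $p>3n$ be a prime with $p\equiv2\pmod3$.

*Permuting bits.* A block $X$ or $S_m$ can be applied to any consecutive bits. We pass once through the queue and use $S_1$ on every other bit, which restores the order and introduces only a known sign. By (5),

$$
-X=\frac{I+\Sigma}2-3\,\frac{I-\Sigma}2,
$$

and the two fractions are complementary projections over $\mathbb F_p$. For an odd prime $p\equiv2\pmod 3$, the number $-3$ is a quadratic nonresidue. Euler's criterion gives

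$$
(-X)^{(p-1)/2}\equiv\frac{I+\Sigma}2-\frac{I-\Sigma}2=\Sigma\pmod p .
$$

Hence any permutation of the $2n$ bits can be carried out modulo $p$, up to a known sign, with $O(n^3p)$ blocks.

*The program.* Give each edge of $H$ a data bit and a check bit. Fix $u\in\{0,1\}^n$ selecting one edge at each left vertex, and $u'\in\{0,1\}^n$ selecting one edge at each right vertex. The program has four stages.

1. Permute $1^n0^n$ so that the data bits are $u$ and the check bits are the complement of $u'$. This is possible because these strings together contain $\nu+(n-\nu)=n$ ones.
2. For each left vertex $v$, bring its data bits together and apply $S_{\deg v}$.
3. Do the same for each right vertex.
4. Put each data bit directly before its check bit, and apply $T$ to all $n$ pairs.

The queue never has more than $2n$ bits between blocks, and every block closes only rows opened before it. So this is a program $\Pi$ of order $n$, with all $m_l\le n$.

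By (4), the data after stage 2 are the sum of all strings that select one edge at each left vertex. They have the common coefficient $\pm\prod_{v\text{ left}}(\deg v-1)!$. Stage 4 extracts the coefficient of the data string $u'$, multiplied by $(-1)^\nu$. Stage 3 takes a string to $u'$ exactly when it selects one edge at each right vertex, and then with coefficient $\pm\prod_{v\text{ right}}(\deg v-1)!$. Therefore

$$
\operatorname{val}\Pi\equiv\pm\operatorname{per}H\prod_v(\deg v-1)!\pmod p,
$$

with a known sign.

These factorials and $n!$ are invertible modulo $p$. By Theorem 1, the number $\operatorname{per}G(\Pi,p)$ determines $\operatorname{per}H$ modulo $p$. The graph $G(\Pi,p)$ has size polynomial in $n$ and $p$.

Repeat this for the first $n$ primes $p>3n$ with $p\equiv2\pmod3$. They are bounded by a polynomial in $n$, by the prime number theorem for arithmetic progressions. Their product exceeds $2^n\ge\operatorname{per}H$, so the Chinese remainder theorem recovers $\operatorname{per}H$. ∎

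### C. Proof of Theorem 3

Let $G$ be monotone with $\nu$ rows and $\nu$ columns. We recover $\operatorname{per}G$ from values $Z_{G'}(z)$ on other monotone graphs $G'$.

*The graphs.* Take positions $x_v$ from Lemma 1 with $\eta=1/4$. Set $\chi(v)=0$ for rows and $\chi(v)=1$ for columns. To every vertex $v$ assign the interval $I_v=(x_v,x_v+1)$, and label both of its endpoints $\chi(v)$. All $4\nu$ endpoints are distinct.

For integers $s,t\ge0$, let $G_{s,t}$ have these $2\nu$ intervals as its rows. Between consecutive endpoints, place $s$ columns if the label rises, $t$ columns if it falls, and none otherwise. The intervals have equal length, so $G_{s,t}$ is monotone.

*A polynomial identity.* For a set $B$ of rows, let $c(B)$ be the number of columns common to them. It is a linear form in $s,t$. Inclusion–exclusion over set partitions [21] shows that the number of matchings covering exactly the rows of a set $U$ is

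$$
\sum_{\pi}\ \prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\,c(B),
$$

where $\pi$ ranges over the partitions of $U$. Multiply by $z^{|U|}$ and sum over $U$, treating unmatched rows as singletons. This gives

$$
Z_{G_{s,t}}(z)=\sum_\pi\prod_{B\in\pi}\kappa(B),\qquad
\kappa(B)=\begin{cases}1+z\,c(B),&|B|=1,\\[2pt]-(-z)^{|B|}(|B|-1)!\,c(B),&|B|\ge2,\end{cases} \tag{9}
$$

where $\pi$ now ranges over the partitions of all $2\nu$ rows. The right side is a polynomial $F(s,t)$ of degree at most $2\nu$.

*Setting $t=-s$.* If the intervals of $B$ have no common point, then $c(B)=0$. Otherwise let $v$ and $v'$ be the leftmost and rightmost vertices of $B$. The common part is $(x_{v'},x_v+1)$, and the rises and falls inside it telescope:

$$
c(B)=s\,\bigl(\chi(v)-\chi(v')\bigr).
$$

In particular, every singleton has $\kappa=1$, and every larger part contributes a constant multiple of $s$. Only partitions into $\nu$ pairs can contribute to the coefficient of $s^\nu$ in $F(s,-s)$.

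A pair has nonzero weight exactly when its vertices have different labels and are at distance less than $1$, that is, when it is an edge of $G$. Its weight is then $z^2s$ if the left vertex is a row of $G$, and $-z^2s$ otherwise.

All perfect matchings of $G$ receive the same sign. To see this, call $\lfloor x_v\rfloor$ the layer of $v$. Edges join consecutive layers, and the sign of an edge depends only on its lower layer. If a perfect matching has $f_i$ edges between layers $i$ and $i+1$, then $f_{i-1}+f_i$ is the size of layer $i$. These equations determine all $f_i$. Hence

$$
[s^\nu]\,F(s,-s)=\pm z^{2\nu}\operatorname{per}G. \tag{10}
$$

*Precision.* By interpolation, the left side of (10) is a linear combination of the values $F(s,t)$ with $s,t\in\{0,\dots,2\nu\}$. The coefficients are computable rationals with polynomially many bits. The constant $z$ is itself available, since a single edge has $Z_G(z)=1+z$. Polynomially many bits of these values therefore determine the integer $\operatorname{per}G$, and Theorem 2 gives hardness.

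For $z=1$, Lemma 1 identifies the problem with counting feasible joint events. ∎

### D. Proof of Theorem 4

We first recover $Z$ from association probabilities. In both cases the weights are bounded by a constant $\bar w$. If $Z_{-k}$ is the normalizing constant without target $k$, then

$$
1-\sum_j\beta_{jk}=\frac{Z_{-k}}Z\ge\frac1{1+N\bar w}.
$$

Deleting the targets one at a time expresses $1/Z$ as a product of $K$ such quantities. Since $1\le Z\le(1+N\bar w)^K$, an algorithm for $\{\beta_{jk}\}$ computes $Z$ with polynomial overhead. It remains to show that computing $Z$ is hard.

*1) Gated JPDA.* Put $z=p_d\,g(1)/(\lambda_f(1-p_d))>0$. Given a monotone graph $G$, place the targets and observations as in Lemma 1. The validation graph is $G$. By admissibility, every edge has weight $z(1+O(\eta))$, so

$$
Z=Z_G(z)\,\bigl(1+O(K\eta)\bigr)\qquad\text{for }K\eta\le1 .
$$

Also $Z_G(z)\le(1+Nz)^K$. Taking $\log\eta^{-1}$ polynomially large thus gives $Z_G(z)$ to the requested precision. Theorem 3 applies.

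*2) Ungated Gaussian JPDA.* Here $w_{jk}=z\exp(-(y^j-\hat y^k)^2/2)$ for a constant $z>0$. We reduce from $\operatorname{per}H$ for an arbitrary bipartite graph $H$ with equal sides. The plan is to choose integer positions for which the total squared length of a matching reveals whether it represents a perfect matching of $H$.

Number the vertices and edges of $H$ with the distinct integers $1,\dots,n$. Replace each edge $e=uv$, with $u$ on the left, by a path $u,e',e'',v$. The resulting graph $H'$ has as many perfect matchings as $H$. Take the vertices $u,e''$ as targets and the vertices $v,e'$ as observations, so that $K=N\le n$.

Give each vertex a pair of labels $(\alpha,\gamma)$:

$$
u\mapsto(u,u),\qquad v\mapsto(v,v),\qquad e'\mapsto(u,e),\qquad e''\mapsto(v,e).
$$

A target $k$ and an observation $j$ are adjacent in $H'$ exactly when they agree in one of the two labels. Equivalently, their *cost*

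$$
(\alpha_k-\alpha_j)^2(\gamma_k-\gamma_j)^2
$$

is zero. Let $\phi\in\mathbb Z^9$ list the monomials $\alpha^i\gamma^{i'}$ with $0\le i,i'\le2$. Its entries lie in $[1,n^4]$, and the cost is a fixed bilinear form in $\phi(k)$ and $\phi(j)$.

With $M=3n^9$, choose

$$
\hat y^k=-\sum_{a=1}^9\phi_a(k)M^{2^a},\qquad
y^j=\sum_{a=1}^9\phi_a(j)M^{2^{9+a}}.
$$

These integers are bounded by a fixed polynomial in $n$. Write $f(j,k)=(\phi(k),\phi(j))\in\mathbb Z^{18}$. For any matching $\omega$ between targets and observations,

$$
D(\omega):=\sum_{(j,k)\in\omega}(y^j-\hat y^k)^2
=\sum_{a,b=1}^{18}M^{2^a+2^b}\sum_{(j,k)\in\omega}f_a(j,k)f_b(j,k).
$$

The exponents $2^a+2^b$ with $a\le b$ are distinct, and each power of $M$ has coefficient at most $2n^9<M$. So the base-$M$ digits of $D(\omega)$ give all the sums $\sum_\omega f_af_b$. These determine the total cost of $\omega$. They also determine $|\omega|$, because one of the monomials is constant.

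Now multiply all positions by $\sqrt{2\log(1/q)}$, where $0<q<1$. The normalizing constant becomes

$$
Z(q)=\sum_\omega z^{|\omega|}q^{D(\omega)},
$$

a polynomial in $q$ whose degree has a polynomial bound $d$. Evaluate it at $q=i/(d+2)$ for $i=1,\dots,d+1$, and interpolate. Add the coefficients whose exponents decode to size $K$ and total cost zero. Costs are nonnegative, so the result is

$$
z^K\operatorname{per}H'=z^K\operatorname{per}H .
$$

The derivatives of $Z$ in the positions, and the interpolation coefficients, are bounded by $2^{\operatorname{poly}(n)}$. Polynomially many bits therefore suffice for the scaled positions and for the values $Z(q)$. One target and one observation at the same point give $Z=1+z$, which supplies $z$. Rounding recovers $\operatorname{per}H$. ∎
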